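\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\clF}{\mathcal{F}}
\newcommand{\TD}{\mathcal{D}}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\tr}{\intercal}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ \ }
\newcommand{\headit}[1]{\smallbreak\noindent\textit{#1}\ \ }

\title{Convex Q-Learning with Lifted Eligibility Vectors:\\
Near-Best Approximation for Any Basis\\ under Exploratory Training}
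\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex Q-learning replaces the Bellman inequalities by Galerkin constraints, one for each component of an eligibility vector. This paper asks which eligibility vectors allow such constraints to determine the Q-function. The setting is a Markov decision process with discount factor $\gamma$, an arbitrary basis of dimension $d$, and a training input that selects each action with conditional probability at least $1/\kappa$. Let $p$ be an even integer with $\rho=\gamma\kappa^{1/p}<1$.
(i) Under stationary training, with constants in the span, an infinite family of non-negative eligibility vectors gives an error bound for the convex program of Lu and Meyn. In a simple example, any finite family chosen independently of the cost fails unless its size or its variance is exponential in $\sqrt d$.
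(ii) This obstruction disappears when the eligibility vector consists of the monomials of degree $p-1$ in the basis \emph{and the estimate itself}. The result is a linear program in at most $(d+1)^{p-1}$ variables, which recovers the Q-function on the support of the stationary training distribution whenever it lies in the span.
(iii) A recursion for this program attains, in $p$th mean along a single trajectory, an error at most $2/(1-\rho)$ times that of any element of the span, plus $O((\log N/N)^{1/p})$. No stationarity, mixing, concentrability or Bellman completeness is assumed.
(iv) Policy bounds follow for stationary, mixing training, and a variant has sublinear regret without resets whenever the Q-function lies in the span.
Computation and sample size are polynomial in $d$ for fixed $\gamma$ and $\kappa$. The exponent $p$ must exceed $\log\kappa/\log(1/\gamma)$, and no algorithm has this rate with $p$ below that threshold.
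\end{abstract}

\section{Introduction}

The theory of policy evaluation with a linear function class rests on a theorem of Tsitsiklis and Van Roy \cite{TVR}: for any basis, on-policy TD-learning converges, and its error is at most a fixed multiple of the best error available in the class. Watkins' Q-learning \cite{Wat} has no such guarantee. It can diverge when the Q-function lies in the span of the basis \cite{Bai}. Suitable training keeps the parameters bounded \cite{Mey}, but the projected Bellman equation may still have several solutions \cite{MM}.

Lu and Meyn \cite{LM} proposed a different route, starting from Manne's linear program \cite{Man}. They multiply the temporal difference by an adapted, non-negative \emph{eligibility vector} whose dimension $d_+$ exceeds the number $d$ of basis functions, and ask that the mean of the product be non-negative. This Galerkin relaxation, known as convex Q-learning (CvxQ), is a convex program that can be formed from one trajectory.

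Their analysis concerns convergence to the solution of the relaxed program. It leaves open how the eligibility vector should be chosen, and whether that solution is close to the Q-function. Their conclusions also name three gaps: bounds on policy performance, non-stationary training, and richer architectures such as a reproducing kernel Hilbert space (RKHS).

One construction addresses all of these questions. Suppose that training selects each action with conditional probability at least $1/\kappa$, and fix an even integer $p\ge2$ such that
\begin{equation}\label{e:rho}
\rho:=\gamma\kappa^{1/p}<1,\qquad\text{that is,}\qquad p>p^*:=\frac{\log\kappa}{\log(1/\gamma)} .
\end{equation}
The error of an estimate $Q$ is then detected by the single test function $(Q^*-Q)^{p-1}$. This function is unknown. However, if $Q^*$ is linear in the basis $\psi$, it is a polynomial in the pair $(Q,\psi)$. We therefore take as eligibility vector all monomials of degree $p-1$ in this pair, and call it \emph{lifted}. The contributions are as follows.

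\head{i)} For stationary training, and with constants in the span, the program of \cite{LM} satisfies an error bound if it is given a continuum of eligibility vectors (Prop.~\ref{t:ramps}). A finite list chosen independently of the cost may need size or variance $e^{\Omega(\sqrt d)}$, even with two actions (Prop.~\ref{t:list}).

\head{ii)} For stationary training, the lifted eligibility vector gives a linear program that is exact when $Q^*$ is in the span (Thm.~\ref{t:LP}). It also gives a projected Bellman equation \emph{all} of whose solutions satisfy a bound of Tsitsiklis--Van Roy type (Thm.~\ref{t:PBE}).

\head{iii)} The main result is Thm.~\ref{t:main}. For costs scaled so that $0\le Q^*\le 1$, a least-squares recursion produces estimates $Q_k$ such that, for every $Q^\theta=\theta^\tr\psi$,
\[
\Big(\E\,\frac1N\sum_{k<N}|Q_k-Q^*|^p(Z_k)\Big)^{1/p}
\le \frac{2}{1-\rho}\Big(\E\,\frac1N\sum_{k<N}|Q^\theta-Q^*|^p(Z_k)\Big)^{1/p}
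+O\Big(\Big(\frac{d^{\,p-1}\log N}{N}\Big)^{1/p}\Big).
\]
Here $Z_k$ is the state-action pair at time $k$, and the implied constant depends on $p$, $\rho$ and $|\theta|$. The training input may depend on the estimates, as it does in $\varepsilon$-greedy training. In an RKHS the last term is $O(N^{-1/(2p)})$.

\head{iv)} Under stationary, mixing training, the greedy policy satisfies a performance bound for initial states drawn from the training distribution (Cor.~\ref{t:policy}). With exploration in short bursts, the regret is $\widetilde O(dN^{p/(p+1)})$ whenever $Q^*$ is in the span (Thm.~\ref{t:regret}).

\smallskip
The algorithm runs in polynomial time only when $\gamma$ and $\kappa$ are fixed, and its cost is exponential in $p^*$. This dependence cannot be avoided: under uniform training, every algorithm needs order $\varepsilon^{-p^*}$ samples for accuracy $\varepsilon$ in the worst case, already for $d=2$ (Prop.~\ref{t:lower}).

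\head{Comparison with existing literature.}
To our knowledge, no algorithm was known that learns a linearly representable Q-function from one exploratory trajectory in polynomial time, for every fixed discount factor, without further structure. Earlier guarantees use one of the following:
\begin{itemize}\itemsep0pt
\item a covariance condition \cite{MMR}, which for a general basis corresponds to the case $p=2$ of \eqref{e:rho};
\item an approximation scheme that averages \cite{Gor,Wang};
\item approximate closure of the class under the Bellman operator, known as completeness \cite{MS};
\item for relaxed linear programs, a covering condition on the retained constraints \cite{LBS}, or a class that contains the Lagrange multiplier \cite{UKLS}.
\end{itemize}
The closest result under representability alone is that of Xie and Jiang \cite{XJ}. They also use test functions that depend jointly on a candidate and on $Q^*$. They assume that every transition law has bounded density with respect to the sampling distribution, and they compare all pairs of candidates, at a cost exponential in $d$. Importance sampling \cite{KMN} needs only polynomially many samples for fixed $\gamma$ and $\kappa$, but requires a search over policies. The question of computation without completeness is raised in \cite{Zan}. Truncating the horizon does not answer it, because the iterates of value iteration need not be close to the span. The lower bounds in \cite{WAS,KLLM,KLLMSW} let the horizon or the number of actions grow.

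Several tools are borrowed. Weighted $L_p$ analysis of dynamic programming is developed in \cite{Mun}, and the pathwise analysis of TD-learning in \cite{SW}. The linear program is a lifted form of Minty's variational inequality \cite{Min}. Tensor powers are used for planning with a simulator in \cite{TP}. Choosing a prediction as the root of a function of that same prediction is the \emph{defensive forecasting} of Vovk, Takemura and Shafer \cite{VTS}. We combine it with the potential function of the second-order perceptron \cite{CCG}, and with interleaving to handle delayed feedback \cite{WO}. Test functions that depend on the estimate also appear in Bellman calibration for policy evaluation \cite{vdLK}.

\head{Organization:}
Section~\ref{s:programs} treats the convex programs in steady state, and Section~\ref{s:alg} defines the algorithm. Rates of convergence are in Section~\ref{s:rates}, and the regret bound is in Section~\ref{s:online}. Three proofs are postponed to the Appendix.

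\section{Convex Programs for Q-learning}\label{s:programs}

Consider a Markov decision process with finite state space $\sX$, finite action space $\sU$, and controlled transition matrix $P_u$, and write $\sZ=\sX\times\sU$. No bound below depends on the size of $\sX$. The cost $c$ is scaled to take values in $[0,1-\gamma]$, where $0<\gamma<1$. With $\uQ(x)=\min_uQ(x,u)$, the Q-function is the unique solution of
\[
Q^*(x,u)=c(x,u)+\gamma P_u\uQ^*(x),
\]
and $0\le Q^*\le1$. The optimal cost is $J^*=\uQ^*$. A policy $\phi\colon\sX\to\sU$ has transition matrix $P_\phi$ and discounted cost $J^\phi$. It is \emph{$Q$-greedy} if $Q(x,\phi(x))=\uQ(x)$ for each $x$, and in that case
\begin{equation}\label{e:greedy}
0\le Q^*(x,\phi(x))-J^*(x)\le2\max_u|Q-Q^*|(x,u).
\end{equation}

The basis $\psi\colon\sZ\to\R^d$ is scaled so that $|\psi|\le1$, where $|\cdot|$ is the Euclidean norm, and $Q^\theta=\theta^\tr\psi$. For $Z_k=(X_k,U_k)$ and any $Q\colon\sZ\to\R$, the temporal difference is
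\[
\TD_{k+1}(Q)=c(Z_k)+\gamma\uQ(X_{k+1})-Q(Z_k).
\]

\headit{The training input.}
In this section the input is given by a randomized stationary policy under which each action has probability at least $1/\kappa$ in each state. Expectations are in steady state, under an invariant pmf $\varpi$ of $\{Z_k\}$. The norm in $L_p(\varpi)$ is $\|\cdot\|_p$, and a function on $\sX$ is regarded as a function on $\sZ$. Throughout the paper $p$ is even and satisfies \eqref{e:rho}.

\begin{lemma}\label{t:Lp}
For $f\colon\sZ\to\R$, $g\colon\sX\to\R$ and any policy $\phi$,
\[
\big\|\max_u|f(\cdot,u)|\big\|_p\le\kappa^{1/p}\|f\|_p ,\qquad \|P_\phi g\|_p\le\kappa^{1/p}\|g\|_p .
\]
\end{lemma}

\begin{proof}
The first bound holds because the marginal of $\varpi$ satisfies $\varpi(x)\le\kappa\varpi(x,u)$ for each $u$. For the second, apply the first to $f(x,u)=P_ug(x)$. Jensen's inequality and invariance give $\|f\|_p\le\|g\|_p$.
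\end{proof}

\subsection{Non-negative eligibility vectors}

Given a pmf $\mu$ on $\sZ$ and adapted, jointly stationary random variables $\zeta^i_k\ge0$, the convex program of \cite{LM} is
\begin{equation}\label{e:CvxQ}
\max_\theta\ \langle\mu,Q^\theta\rangle\qquad\text{s.t.}\qquad \E\big[\zeta_k^i\,\TD_{k+1}(Q^\theta)\big]\ge0\quad\text{for all }i .
\end{equation}
Before relaxation, the linear programming approach has the error bound of de Farias and Van Roy \cite{dFVR}. A bound of the same form survives if the constraints are indexed by all of $\R^d$.

\begin{proposition}\label{t:ramps}
Suppose that the span of $\psi$ contains the constants. Take $\mu=\varpi$, and one constraint $\zeta^a_k=(a^\tr\psi(Z_k))_+^{p-1}$ for each $a\in\R^d$. Then \eqref{e:CvxQ} has an optimizer, and each optimizer satisfies
\[
\|Q^\theta-Q^*\|_1\le\frac{7}{1-\rho}\,\min_{\theta'}\|Q^{\theta'}-Q^*\|_\infty .
\]
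\end{proposition}

\begin{proof}
Let $Q^\circ=Q^{\theta^\circ}$ attain the minimum, whose value is denoted $\varepsilon$. The conditional mean of $\TD_{k+1}(Q^\circ)$ given $Z_k$ lies in $[-2\varepsilon,2\varepsilon]$, so $Q^\circ-2\varepsilon/(1-\gamma)$ is feasible. Let $\theta$ be any feasible point with at least the same objective value, and put $f=Q^\theta-Q^\circ$. Then $\E f\ge-2\varepsilon/(1-\gamma)$.

We have $\uQ^\theta-\uQ^\circ\le\max_uf_+(\cdot,u)$. The constraint with $a=\theta-\theta^\circ$, H\"older's inequality and Lemma~\ref{t:Lp} give
\[
0\le\E\Big[f_+(Z_k)^{p-1}\big(2\varepsilon-f(Z_k)+\gamma\max_uf_+(X_{k+1},u)\big)\Big]
\le\|f_+\|_p^{p-1}\big(2\varepsilon-(1-\rho)\|f_+\|_p\big).
\]
Since $\rho\ge\gamma$, it follows that $\|f\|_1=2\E f_+-\E f\le6\varepsilon/(1-\rho)$, which gives the bound. The program depends only on the values of $Q^\theta$ on the support of $\varpi$. These values have just been confined to a compact set, so an optimizer exists.
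\end{proof}

The continuum cannot be replaced by a short list. Take $\sX=\{\pm1\}^n$ and $\sU=\{\pm1\}$. Let each new state be uniform and independent of the past, and let training be uniform. The basis is $\psi(x,u)=(1,ux)$, so that $d=n+1$. For $a\in\{\pm n^{-1/2}\}^n$ define
\[
c_a(x,u)=\sqrt n+u\,a^\tr x .
\]
The Q-function is $c_a$ plus a constant, so it lies in the span. We omit the scaling of $c$ and $\psi$ here, since it does not affect the conclusion.

\begin{proposition}\label{t:list}
In this model, fix $\mu$ and $\zeta^1_k,\dots,\zeta^{d_+}_k\ge0$. The latter may depend on the whole history of states and actions, but not on $a$. Normalize so that $\E\zeta^i_k=1$, and let $M\ge2$ bound the second moments of these variables and of $(\mu/\varpi)(Z_k)$. Suppose that
\[
\log(4d_++4)\,\log M\le\gamma^2n/576 .
\]
Then for at least half of the vectors $a$, any optimizer of \eqref{e:CvxQ} satisfies
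\[
\operatorname{Var}_\varpi(Q^\theta-Q^*)>\tfrac1{16}\operatorname{Var}_\varpi(Q^*).
\]
\end{proposition}

The proof is in the Appendix. Thus a list that works for every $a$ must have $\max(d_+,M)\ge e^{\Omega(\gamma\sqrt d)}$.

\subsection{A lifted linear program}

The proof of Prop.~\ref{t:ramps} uses only one test function, a power of the positive part of the error. If the positive part is dropped, the test functions lie in a space of finite dimension.

For $y\in\R^{d+1}$, let $\Phi(y)$ be the symmetric tensor $y^{\otimes(p-1)}$. Equivalently, it lists the monomials of degree $p-1$ in $y$, weighted so that $\Phi(y)^\tr\Phi(y')=(y^\tr y')^{p-1}$. From now on
\[
d_+=\binom{d+p-1}{p-1}\le(d+1)^{p-1}
\]
denotes its dimension. The \emph{lifted eligibility vector} of a function $Q$ is $\zeta_k(Q)=\Phi(Q(Z_k),\psi(Z_k))$. With $m(\theta)=\Phi(-1,\theta)$ we have
\begin{equation}\label{e:lift}
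m(\theta)^\tr\zeta_k(Q)=(Q^\theta-Q)(Z_k)^{p-1},\qquad |m(\theta)|^2=(1+|\theta|^2)^{p-1}.
\end{equation}

\begin{lemma}\label{t:key}
For every $Q\colon\sZ\to\R$ and $\theta\in\R^d$, with $f=Q^\theta-Q$ and $e=Q^\theta-Q^*$,
\[
m(\theta)^\tr\E\big[\zeta_k(Q)\TD_{k+1}(Q)\big]\ge\|f\|_p^{p-1}\big((1-\rho)\|f\|_p-(1+\rho)\|e\|_p\big).
\]
\end{lemma}

\begin{proof}
Since $Q-Q^*=e-f$,
\[
\TD_{k+1}(Q)=\TD_{k+1}(Q^*)+f(Z_k)-e(Z_k)+\gamma(\uQ-J^*)(X_{k+1}).
\]
The first term has zero conditional mean. Lemma~\ref{t:Lp} gives $\gamma\|\uQ-J^*\|_p\le\rho(\|f\|_p+\|e\|_p)$. Multiply by $f(Z_k)^{p-1}$, take expectations, and use \eqref{e:lift} and H\"older's inequality.
\end{proof}

The lifted vector takes both signs and depends on $Q$, so convexity in $Q$ is lost. It is recovered by an exchange of roles. The unknown is now a weight vector $w\in\R^{d_+}$ on the Galerkin constraints, and the functions $Q$ index the constraints. Write $g_w(q,z)=w^\tr\Phi(q,\psi(z))$.

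\head{Lifted linear program.} Find $w\in\R^{d_+}$ such that
\begin{equation}\label{e:LP}
\begin{aligned}
&w^\tr\E\big[\zeta_k(Q)\TD_{k+1}(Q)\big]\ge0&&\text{for all }Q\colon\sZ\to\R,\\
&\partial_qg_w(q,z)\le0&&\text{for all }q\in\R,\ z\in\sZ,\\
&w^\tr\Phi(1,0)=-1 .
\end{aligned}
\end{equation}
There are infinitely many constraints, and each is linear in $w$. The last two lines say that $g_w(\cdot,z)$ is a non-increasing polynomial of odd degree $p-1$. It therefore has exactly one real root.

\begin{theorem}\label{t:LP}
If $Q^*=Q^\theta$ for some $\theta$, then $m(\theta)$ is feasible for \eqref{e:LP}. Conversely, for any basis and any feasible $w$, the root of $g_w(\cdot,z)$ is $Q^*(z)$ whenever $\varpi(z)>0$.
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{t:key} with $e=0$, since $g_{m(\theta)}(q,z)=(Q^\theta(z)-q)^{p-1}$.

For the converse, fix $z$ with $\varpi(z)>0$, and let $Q_t$ be the Q-function for the cost $c-t\ind_{\{z\}}$, where $t\in\R$. Then $\|Q_t-Q^*\|_\infty\le|t|/(1-\gamma)$, and $\TD_{k+1}(Q_t)$ has conditional mean $t\ind\{Z_k=z\}$. The constraint indexed by $Q_t$ reads $t\,\varpi(z)\,g_w(Q_t(z),z)\ge0$. Letting $t\to0$ from both sides gives $g_w(Q^*(z),z)=0$.
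\end{proof}

\subsection{Relation to the projected Bellman equation}

An equilibrium of standard Q-learning satisfies $\E[\psi(Z_k)\TD_{k+1}(Q^\theta)]=0$. This is the case $p=2$, $Q=Q^\theta$ of the equation
\begin{equation}\label{e:PBE}
\E\big[\zeta_k(Q)\TD_{k+1}(Q)\big]=0 .
\end{equation}
Once $p$ exceeds $p^*$, these $d_+$ scalar equations control a function of $|\sZ|$ variables.

\begin{theorem}\label{t:PBE}
Every function $Q\colon\sZ\to\R$ that solves \eqref{e:PBE} satisfies
\[
\|Q-Q^*\|_p\le\frac2{1-\rho}\min_\theta\|Q^\theta-Q^*\|_p .
\]
Moreover, for any function $Q$ and any $Q$-greedy policy $\phi$,
\begin{equation}\label{e:policy}
\|J^\phi-J^*\|_p\le\frac{2\kappa^{1/p}}{1-\rho}\|Q-Q^*\|_p .
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{t:key} gives $\|f\|_p\le\frac{1+\rho}{1-\rho}\|e\|_p$, and $\|Q-Q^*\|_p\le\|f\|_p+\|e\|_p$. For \eqref{e:policy}, write $J^\phi-J^*=\sum_{t\ge0}\gamma^tP_\phi^tg$ with $g(x)=Q^*(x,\phi(x))-J^*(x)$. Then apply \eqref{e:greedy} and both parts of Lemma~\ref{t:Lp}.
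\end{proof}

If $p\ge2p^*$ then $\rho\le\sqrt\gamma$, and the approximation factor $2/(1-\rho)$ is at most $4/(1-\gamma)$.

\section{Algorithms}\label{s:alg}

Although \eqref{e:LP} has infinitely many constraints, a useful one is easy to find. Given a candidate $w$, let $Q(z)$ be a root of $g_w(\cdot,z)$. Then $w$ satisfies the constraint indexed by $Q$ with equality. If $Q^*=Q^\theta$, the point $m(\theta)$ satisfies the same constraint with margin $(1-\rho)\|Q-Q^*\|_p^p$. So either $Q$ is accurate, or this constraint separates $w$ from $m(\theta)$. The algorithm is a perceptron that uses one sample of this constraint at each step.

Its parameters are $\lambda>0$ and an integer $\tau\ge2$. The value $\tau=2$ suffices everywhere except in Cor.~\ref{t:policy}. A flag $I_k\in\{0,1\}$, chosen together with $U_k$, records whether the transition at time $k$ is used for learning. Only Section~\ref{s:online} needs flags that are not all equal to one.

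\head{Lifted CvxQ.} At time $k\ge0$, on observing $X_k$:
\begin{enumerate}
\item Set $w_k=A_k^{-1}S_k$, where
\[
A_k=\lambda\,\mathrm{Id}+\sum_j\zeta_j\zeta_j^\tr,\qquad S_k=\sum_j\zeta_j\TD_{j+1},
\]
and the sums are over the non-negative indices $j=k-\tau,\,k-2\tau,\dots$

\item Define $Q_k\colon\sZ\to[0,1]$ as follows, with $g=g_{w_k}(\cdot,z)$. If $g(0)\le0$, put $Q_k(z)=0$. Otherwise, if $g(1)\ge0$, put $Q_k(z)=1$. Otherwise, let $Q_k(z)$ be the first point found by bisection at which $|g|\le(k+1)^{-2}$.

\item If $k\ge1$, record $\TD_k=c(Z_{k-1})+\gamma\uQ_k(X_k)-Q_{k-1}(Z_{k-1})$.

\item Once $U_k$ and $I_k$ are chosen, record $\zeta_k=I_k\,\Phi(Q_k(Z_k),\psi(Z_k))$.
\end{enumerate}

Because $\tau\ge2$, step 1 uses only quantities that have already been recorded. By induction,
\begin{equation}\label{e:meas}
Q_k\text{ is a function of }(Z_j,I_j)_{j\le k-\tau}\text{ and }X_{k-\tau+1},\qquad\text{and }Q_k\equiv0\text{ for }k<\tau .
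\end{equation}
The estimate $Q_k(z)$ depends on $z$ only through $\psi(z)$, but in general it is not linear in $\psi(z)$.

Each time step requires one rank-one update of a $d_+\times d_+$ inverse, and at most $|\sU|$ scalar bisections. We have $|\zeta_j|^2\le2^{p-1}$, so $g$ has Lipschitz constant at most $p2^pk/\lambda$ on $[0,1]$. Hence each bisection stops after $O(p+\log(k+2)+|\log\lambda|)$ halvings.

\headit{Kernel form.}
The basis may take values in the unit ball of a Hilbert space, with kernel $K(z,z')=\langle\psi(z),\psi(z')\rangle$. We then put $d_+=\infty$. Step 1 is ridge regression of $\TD_{j+1}$ on $\zeta_j$. So $g_{w_k}$ is computed by kernel ridge regression with the kernel $(qq'+K(z,z'))^{p-1}$, in time polynomial in $k$.

\smallskip
The algorithm solves the sample-path form of \eqref{e:PBE} approximately, on every data sequence. Define
\[
\Gamma_N=4+\min\big\{\tau d_+\log(1+2^pN/\lambda),\ 2^pN/\lambda\big\}.
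\]

\begin{lemma}\label{t:path}
For any sequence of states, actions and flags, any $N\ge1$, and any vector $m$,
\[
\sum_{k<N}(m^\tr\zeta_k)\TD_{k+1}\le\Gamma_N^{1/2}\Big(\tau\lambda|m|^2+\sum_{k<N}(m^\tr\zeta_k)^2\Big)^{1/2}.
\]
\end{lemma}

The proof is in the Appendix.

\section{Rates of Convergence}\label{s:rates}

Stationarity is no longer assumed. Let $\clF_k$ contain the history up to and including $(Z_k,I_k)$, so that $X_{k+1}$ has conditional law $P_{U_k}(X_k,\cdot)$ given $\clF_k$. The only assumption on training is
\begin{equation}\label{e:explore}
\Prob\{I_{k+1}=1,\ U_{k+1}=u\mid\clF_k,X_{k+1}\}\ge I_k/\kappa\qquad\text{for all }u\in\sU,\ k\ge0 .
\end{equation}
With $I_k\equiv1$, this says that each action has conditional probability at least $1/\kappa$. It holds with $\kappa=|\sU|/\varepsilon$ when the input is $\varepsilon$-greedy for $Q_k$. Errors are measured along the trajectory, in the seminorm
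\[
\tn{Y}_N=\Big(\E\sum_{k<N}I_k|Y_k|^p\Big)^{1/p}.
\]

\begin{theorem}\label{t:main}
Suppose that \eqref{e:rho} and \eqref{e:explore} hold. For any initial distribution, any $N\ge1$ and any $\theta$, the errors
\[
\Delta_k=(Q_k-Q^*)(Z_k),\qquad e_k=(Q^\theta-Q^*)(Z_k)
\]
satisfy
\begin{equation}\label{e:main}
\tn{\Delta}_N\le\frac2{1-\rho}\tn{e}_N+T_N^{1/p},
\end{equation}
where, with $B=1+\|Q^\theta-Q^*\|_\infty$,
\[
T_N=\tau\lambda(1+|\theta|^2)^{p-1}+\frac{9B^{p-2}\,\Gamma_N}{(1-\rho)^2}.
\]
\end{theorem}

\begin{proof}
Put $F_k=(Q^\theta-Q_k)(Z_k)=e_k-\Delta_k$, so that $|F_k|\le B$. Write $x=\tn F_N$, $y=\tn e_N$ and $t=T_N^{1/p}$. Since $\tn\Delta_N\le x+y$, it is enough to show that
\begin{equation}\label{e:goal}
x\le\frac{1+\rho}{1-\rho}\,y+t .
\end{equation}
We may assume $x\ge t$, and note that $t\ge1$. The proof bounds
\[
\Xi=\E\sum_{k<N}I_kF_k^{p-1}\TD_{k+1}
\]
from below and from above.

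\headit{Step 1: error at the next state.}
Let $G_k=\max_u|Q_k-Q^*|(X_k,u)\le1$. By \eqref{e:meas}, $Q_{k+1}$ is $\clF_k$-measurable. Hence \eqref{e:explore} gives
\[
\E\big[I_{k+1}|\Delta_{k+1}|^p\mid\clF_k,X_{k+1}\big]\ge\frac{I_k}{\kappa}\sum_u|Q_{k+1}-Q^*|^p(X_{k+1},u)\ge\frac{I_k}\kappa G_{k+1}^p .
\]
Use this for $k\le N-2$, and use $G_N\le1$ for the last term. Since $\kappa\ge1$,
\[
\E\sum_{k<N}I_kG_{k+1}^p\le\kappa\tn\Delta_N^p+1\le\kappa\big((x+y)^p+1\big).
\]
Concavity gives $(s^p+1)^{1/p}\le s+s^{1-p}$ for $s>0$. Therefore
\begin{equation}\label{e:next}
\gamma\Big(\E\sum_{k<N}I_kG_{k+1}^p\Big)^{1/p}\le\rho\,(x+y+x^{1-p}).
\end{equation}

\headit{Step 2: lower bound.}
As in Lemma~\ref{t:key},
\[
\TD_{k+1}=\TD_{k+1}(Q^*)+F_k-e_k+\gamma(\uQ_{k+1}-J^*)(X_{k+1}).
\]
The first term has zero mean given $\clF_k$, and $I_kF_k^{p-1}$ is bounded and $\clF_k$-measurable. The last term is at most $\gamma G_{k+1}$ in absolute value. H\"older's inequality and \eqref{e:next} give
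\[
\Xi\ge x^p-x^{p-1}y-\rho\,x^{p-1}(x+y+x^{1-p})\ge(1-\rho)x^p-(1+\rho)x^{p-1}y-1 .
\]

\headit{Step 3: upper bound.}
Apply Lemma~\ref{t:path} with $m=m(\theta)$, for which $m^\tr\zeta_k=I_kF_k^{p-1}$. We have $F_k^{2p-2}\le B^{p-2}F_k^p$ and $\tau\lambda|m|^2\le t^p\le x^p$. By Jensen's inequality,
\[
\Xi\le\Gamma_N^{1/2}\big(\tau\lambda|m|^2+B^{p-2}x^p\big)^{1/2}\le\big(2B^{p-2}\Gamma_Nx^p\big)^{1/2}.
\]
Each of $B$, $\Gamma_N$ and $x$ is at least one, and $t\le x$. Consequently
\[
1+\Xi\le3\big(B^{p-2}\Gamma_N\big)^{1/2}x^{p/2}\le(1-\rho)\,t^{p/2}x^{p/2}\le(1-\rho)\,t\,x^{p-1}.
\]
Combining this with Step 2 and dividing by $(1-\rho)x^{p-1}$ gives \eqref{e:goal}.
\end{proof}

\head{Finite bases.}
If $|\theta|\le R$, take $\lambda=(1+R^2)^{1-p}$. Then
\begin{equation}\label{e:TN}
T_N=O\Big(\frac{\tau\,p\,B^{p-2}\,d_+\log\big(2N(1+R)\big)}{(1-\rho)^2}\Big)
\end{equation}
with an absolute constant. Dividing \eqref{e:main} by $N^{1/p}$ gives the bound in the Introduction. No lower bound on the covariance of the basis is needed.

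If $Q^*=Q^\theta$, then $B=1$ and the \emph{total} error $\E\sum_{k<N}I_k|\Delta_k|^p$ is $O(\log N)$. Markov's inequality and the Borel--Cantelli lemma along $N=2^j$ then show that $\sum_{k<N}I_k|\Delta_k|^p=O(\log^3N)$ with probability one.

\head{Kernels.}
Taking $\lambda=\sqrt N$ gives $T_N=O(\sqrt N)$, with a constant that depends only on $p$, $\rho$, $\tau$ and the Hilbert norm $|\theta|$. The statistical term in the averaged bound is then $O(N^{-1/(2p)})$ for any kernel bounded by one.

\smallskip
Thm.~\ref{t:main} concerns predictions made along the trajectory. To obtain one fixed policy, we use the delay $\tau$ to make $Q_k$ nearly independent of $Z_k$.

\begin{corollary}\label{t:policy}
Let training be stationary as in Section~\ref{s:programs}, with $Z_0\sim\varpi$ and $I_k\equiv1$. Choose $\tau\ge2$ so that, from any initial state, the law of $X_{\tau-1}$ is within $1/N$ of its steady-state law in total variation. Draw $k$ uniformly from $\{0,\dots,N-1\}$, independently of the data. Put $\widehat Q=Q_k$, and let $\hat\phi$ be $\widehat Q$-greedy. Then for every $\theta$,
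\begin{align*}
\E\|\widehat Q-Q^*\|_p&\le\frac2{1-\rho}\|Q^\theta-Q^*\|_p+2\Big(\frac{T_N}N\Big)^{1/p},\\
\E\|J^{\hat\phi}-J^*\|_p&\le\frac{4\kappa^{1/p}}{(1-\rho)^2}\|Q^\theta-Q^*\|_p+\frac{4\kappa^{1/p}}{1-\rho}\Big(\frac{T_N}N\Big)^{1/p}.
\end{align*}
\end{corollary}

\begin{proof}
By \eqref{e:meas} and the Markov property, the conditional law of $Z_k$ given $Q_k$ is within $1/N$ of $\varpi$. Since $|Q_k-Q^*|\le1$,
\[
\sum_{k<N}\E\|Q_k-Q^*\|_p^p\le\tn\Delta_N^p+1 .
\]
It follows that $\E\|\widehat Q-Q^*\|_p\le N^{-1/p}(\tn\Delta_N+1)$. Now use \eqref{e:main}, with $\tn e_N=N^{1/p}\|Q^\theta-Q^*\|_p$ and $T_N\ge1$. The second bound follows from \eqref{e:policy}.
\end{proof}

If the training chain has mixing time $t_{\rm mix}$, one can take $\tau=O(t_{\rm mix}\log N)$. When $Q^*$ is in the span, $N=\widetilde O(t_{\rm mix}\,d^{\,p-1}\varepsilon^{-p})$ transitions therefore give a policy whose expected excess cost from $\varpi$ is at most $\varepsilon$. Here $\widetilde O$ hides logarithms, including $\log(1+R)$, and constants that depend on $\gamma$, $\kappa$ and $p$.

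\head{The exponent.}
The least $p$ allowed by \eqref{e:rho} is at most $p^*+2$. The next result shows that the rate $(\log N/N)^{1/p}$ is unattainable, by any method, when $p<p^*$. The same exponent appears in open-loop planning \cite{BM}.

\begin{proposition}\label{t:lower}
Let $|\sU|=\kappa\ge2$, with uniform training started in steady state. For each $N$ there are a transition law, a basis with $d=2$, and two cost functions with the following properties. Both Q-functions are of the form $Q^\theta$ with $|\theta|=\sqrt2$. For any estimator $\widehat Q$ that observes costs only at $Z_0,\dots,Z_N$, one of the two costs gives
\[
\E\|\widehat Q-Q^*\|_1\ge\tfrac14(1-\gamma)\gamma^2\,(2N+2)^{-1/p^*}.
\]
The same bound holds for $\E\frac1N\sum_{k<N}|Q_k-Q^*|(Z_k)$, for any sequence $Q_k$ of such estimators.
\end{proposition}

The proof is in the Appendix.

\section{Application to Online Control}\label{s:online}

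An input that explores at every step keeps paying for exploration. Reducing the exploration probability increases $\kappa$, and with it $p$. Condition \eqref{e:explore} offers a way out, since it asks only that a flagged step be followed by another with fixed probability. Exploration can therefore come in rare, short bursts.

\head{Control with bursts of exploration.}
Fix $N$ and put $\eta=\frac12N^{-1/(p+1)}$. At time $k$, set $I_k=1$ with probability $1/2$ if $I_{k-1}=1$, and with probability $\eta$ otherwise, taking $I_{-1}=0$. If $I_k=1$, draw $U_k$ uniformly. If $I_k=0$, apply a $Q_k$-greedy action. Then \eqref{e:explore} holds with $\kappa=2|\sU|$, whatever the value of $\eta$.

The regret is defined by
\[
\mathcal R_N=\E\sum_{k<N}\big[Q^*(Z_k)-J^*(X_k)\big].
\]
It controls the excess discounted cost of the input actually applied. Indeed, the Bellman equation gives
\[
\E\Big[\sum_{j\ge0}\gamma^jc(Z_{k+j})-J^*(X_k)\Big]=\sum_{j\ge0}\gamma^j\,\E\big[Q^*(Z_{k+j})-J^*(X_{k+j})\big],
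\]
and the sum of these quantities over $k<N$ is at most $\mathcal R_N/(1-\gamma)+(1-\gamma)^{-2}$.

\begin{theorem}\label{t:regret}
Let $p$ satisfy \eqref{e:rho} with $\kappa=2|\sU|$, and run Lifted CvxQ with $\tau=2$ and the input above. For any initial distribution and any $\theta$,
\[
\frac{\mathcal R_N}N\le\frac{4\kappa^{1/p}}{1-\rho}\|Q^\theta-Q^*\|_\infty+3(\kappa T_N)^{1/p}N^{-1/(p+1)} .
\]
In particular, suppose that $Q^*=Q^\theta$ with $|\theta|\le R$, and take $\lambda=(1+R^2)^{1-p}$. Then $\mathcal R_N=\widetilde O(dN^{p/(p+1)})$ for fixed $\gamma$, $|\sU|$ and $p$.
\end{theorem}

\begin{proof}
We have $\E I_k\le\frac12\E I_{k-1}+\eta$, so $\E I_k\le2\eta$. It follows that $\tn e_N\le(2\eta N)^{1/p}\|Q^\theta-Q^*\|_\infty$.

Given the past and $X_k$, each event $\{I_k=1,\,U_k=u\}$ has probability at least $\eta/|\sU|$. With $G_k$ as in the proof of Thm.~\ref{t:main}, this gives
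\[
\E G_k^p\le\frac{|\sU|}\eta\,\E\big[I_k|\Delta_k|^p\big].
\]
A flagged step contributes at most one to the regret. By \eqref{e:greedy}, any other step contributes at most $2G_k$. Therefore
\[
\frac{\mathcal R_N}N\le2\eta+2\Big(\frac1N\sum_{k<N}\E G_k^p\Big)^{1/p}\le2\eta+2\Big(\frac{|\sU|}{\eta N}\Big)^{1/p}\tn\Delta_N .
\]
Insert \eqref{e:main} and the value of $\eta$, and use $\kappa T_N\ge1$. The last claim follows from \eqref{e:TN}.
\end{proof}

The system is never reset, and no state needs to be visited twice.

\section{Conclusions}

A Galerkin relaxation with polynomially many test functions can determine the Q-function, for any basis, when the discount factor and the level of exploration are fixed. The eligibility vector is allowed to depend on the estimate, and its degree is set by the threshold $p^*=\log\kappa/\log(1/\gamma)$. With this choice the theory covers policy performance, non-stationary training and kernels.

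The dimension $d_+$ is prohibitive for large bases when $\gamma$ is close to one, and no numerical claims are made here. Prop.~\ref{t:lower} shows that the power of $1/\varepsilon$ is nearly optimal, but says nothing about the power of $d$. It would be useful to identify models in which a low degree suffices, and to select the degree from data. Infinite action spaces and the average-cost criterion are also outside the present theory.

\appendix
\section{Technical Proofs}

\begin{proof}[Proof of Prop.~\ref{t:list}]
Let $Y=U_kX_k$, which is uniform on $\{\pm1\}^n$. Put $\zeta^0_k=(\mu/\varpi)(Z_k)$, and $y_i=\E[\zeta^i_kY]$ for $0\le i\le d_+$.

We first bound these vectors. Write $\zeta=\zeta^i_k$ and $y=y_i$. Two applications of Jensen's inequality, under the probability measure with density $\zeta$, give
\[
|y|^2=\E\Big[\zeta\log\frac{e^{y^\tr Y}}\zeta\Big]+\E[\zeta\log\zeta]\le\log\E e^{y^\tr Y}+\log\E\zeta^2\le\tfrac12|y|^2+\log M .
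\]
Hence $|y_i|^2\le2\log M$. If $a$ is drawn uniformly, Hoeffding's inequality and a union bound give
\[
\Prob\Big\{\max_i|a^\tr y_i|\ge\frac\gamma{12}\Big\}\le2(d_++1)\exp\Big(-\frac{\gamma^2n}{576\log M}\Big)\le\frac12 .
\]
Fix any $a$ outside this event.

Write $Q^\theta(x,u)=\theta_0+u\,\vartheta^\tr x$ and $\nu(\vartheta)=\E|\vartheta^\tr Y|$. The bound $\E(\vartheta^\tr Y)^4\le3|\vartheta|^4$ and H\"older's inequality give $|\vartheta|/\sqrt3\le\nu(\vartheta)\le|\vartheta|$. The objective in \eqref{e:CvxQ} is $\theta_0+\vartheta^\tr y_0$. Since $X_{k+1}$ is independent of the past, the $i$th constraint is
\[
\sqrt n+(a-\vartheta)^\tr y_i-(1-\gamma)\theta_0-\gamma\nu(\vartheta)\ge0 .
\]
Suppose that $(\theta_0,\vartheta)$ is feasible and $|\vartheta-a|\le1/4$. Define
\[
\vartheta'=\vartheta-a,\qquad\theta_0'=\theta_0+\frac\gamma{12(1-\gamma)} .
\]
Then $\nu(\vartheta)-\nu(\vartheta')\ge\frac{3}{4\sqrt3}-\frac14>\frac16$. The left side of each constraint increases by at least $-\frac\gamma{12}-\frac\gamma{12}+\frac\gamma6=0$, so the new point is feasible. The objective increases by $\frac\gamma{12(1-\gamma)}-a^\tr y_0>0$.

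Thus every optimizer has $|\vartheta-a|>1/4$. The result follows, because $\operatorname{Var}_\varpi(Q^\theta-Q^*)=|\vartheta-a|^2$ and $\operatorname{Var}_\varpi(Q^*)=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{t:path}]
Step 2 of the algorithm ensures that
\[
g_{w_k}(Q_k(z),z)\,\big(v-Q_k(z)\big)\le(k+1)^{-2}\qquad\text{for all }z\in\sZ,\ v\in[0,1].
\]
The target $c(Z_k)+\gamma\uQ_{k+1}(X_{k+1})$ lies in $[0,1]$. Therefore
\begin{equation}\label{e:defend}
(w_k^\tr\zeta_k)\,\TD_{k+1}\le(k+1)^{-2},\qquad|\TD_{k+1}|\le1 .
\end{equation}

Put $\Psi_k=S_k^\tr A_k^{-1}S_k$ and $r_k=\zeta_k^\tr A_k^{-1}\zeta_k$. By definition, $A_{k+\tau}=A_k+\zeta_k\zeta_k^\tr$ and $S_{k+\tau}=S_k+\zeta_k\TD_{k+1}$. Hence $A_{k+\tau}^{-1}\preceq A_k^{-1}$, and $A_{k+\tau}^{-1}\zeta_k=A_k^{-1}\zeta_k/(1+r_k)$. Expanding the quadratic form and using \eqref{e:defend},
\[
\Psi_{k+\tau}\le\Psi_k+\frac{2(w_k^\tr\zeta_k)\TD_{k+1}+r_k\TD_{k+1}^2}{1+r_k}\le\Psi_k+\frac2{(k+1)^2}+\log(1+r_k).
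\]
Sum over $k<N$. Since $\Psi_k=0$ for $k<\tau$,
\[
\sum_{l=N}^{N+\tau-1}\Psi_l\le4+\sum_{k<N}\log(1+r_k).
\]

The last sum is at most $2^pN/\lambda$, because $r_k\le|\zeta_k|^2/\lambda$. If $d_+<\infty$, we also have $1+r_k=\det A_{k+\tau}/\det A_k$. The sum then equals
\[
\sum_{l=N}^{N+\tau-1}\log\det(A_l/\lambda)\le\tau d_+\log(1+2^pN/\lambda).
\]
In both cases $\sum_l\Psi_l\le\Gamma_N$.

Each index $k<N$ occurs in exactly one of the sums $S_N,\dots,S_{N+\tau-1}$, and no other index occurs in them. Two applications of the Cauchy--Schwarz inequality give
\[
\sum_{k<N}(m^\tr\zeta_k)\TD_{k+1}=\sum_lm^\tr S_l\le\Big(\sum_l\Psi_l\Big)^{1/2}\Big(\sum_lm^\tr A_lm\Big)^{1/2}.
\]
Finally, $\sum_lm^\tr A_lm=\tau\lambda|m|^2+\sum_{k<N}(m^\tr\zeta_k)^2$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{t:lower}]
Let $L=\lceil\log(2N+2)/\log\kappa\rceil$ and $\sX=\{0,\dots,L\}$. One distinguished action moves $x$ to $x+1$ when $x<L$. All other transitions lead to $0$. Under uniform training the steady-state probability of $x$ is proportional to $\kappa^{-x}$. So the state $L$ is visited by time $N$ with probability at most $(N+1)\kappa^{-L}\le1/2$.

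Take $c_0\equiv1-\gamma$ and $c_1(x,u)=(1-\gamma)\ind\{x\ne L\}$, with Q-functions $Q^*_0$ and $Q^*_1$. The basis $\psi=(Q_0^*,Q_1^*)/\sqrt2$ represents both with $|\theta|=\sqrt2$. We have $Q^*_0\equiv1$. From any $z$ the state $L$ can be reached within $L+1$ steps, so
\[
Q_0^*(z)-Q_1^*(z)\ge(1-\gamma)\gamma^{L+1}\ge(1-\gamma)\gamma^2(2N+2)^{-1/p^*}=:\delta\qquad\text{for all }z\in\sZ.
\]

Run both models on the same trajectory, with the same internal randomness for the estimator. If $L$ is not visited, the observations coincide, and so do the estimates. On this event the two errors sum to at least $\delta$ at every $z$. The two expected errors therefore sum to at least $\delta/2$, under either criterion. One of them is at least $\delta/4$.
\end{proof}

\begin{thebibliography}{99}\small\itemsep0pt

\bibitem{Bai} L.~Baird. Residual algorithms: Reinforcement learning with function approximation. In \emph{Proc.\ ICML}, 1995.

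\bibitem{BM} S.~Bubeck and R.~Munos. Open loop optimistic planning. In \emph{Proc.\ COLT}, 2010.

\bibitem{CCG} N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile. A second-order perceptron algorithm. \emph{SIAM J.\ Comput.}, 34, 2005.

\bibitem{dFVR} D.~P. de~Farias and B.~Van~Roy. The linear programming approach to approximate dynamic programming. \emph{Oper.\ Res.}, 51, 2003.

\bibitem{Gor} G.~J. Gordon. Stable function approximation in dynamic programming. In \emph{Proc.\ ICML}, 1995.

\bibitem{KLLM} D.~Kane, S.~Liu, S.~Lovett, and G.~Mahajan. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.

\bibitem{KLLMSW} D.~Kane, S.~Liu, S.~Lovett, G.~Mahajan, Cs.~Szepesv\'ari, and G.~Weisz. Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940, 2023.

\bibitem{KMN} M.~Kearns, Y.~Mansour, and A.~Y. Ng. Approximate planning in large POMDPs via reusable trajectories. In \emph{Proc.\ NIPS}, 1999.

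\bibitem{LBS} C.~Lakshminarayanan, S.~Bhatnagar, and Cs.~Szepesv\'ari. A linearly relaxed approximate linear program for Markov decision processes. \emph{IEEE Trans.\ Automat.\ Control}, 63, 2018.

\bibitem{LM} F.~Lu and S.~Meyn. Convex Q learning in a stochastic environment: Extended version. arXiv:2309.05105, 2023.

\bibitem{Man} A.~S. Manne. Linear programming and sequential decisions. \emph{Management Sci.}, 6, 1960.

\bibitem{MM} P.~Mehta and S.~Meyn. Optimistic training and convergence of Q-learning: Extended version. arXiv:2602.06146, 2026.

\bibitem{MMR} F.~S. Melo, S.~P. Meyn, and M.~I. Ribeiro. An analysis of reinforcement learning with function approximation. In \emph{Proc.\ ICML}, 2008.

\bibitem{Mey} S.~Meyn. The projected Bellman equation in reinforcement learning. \emph{IEEE Trans.\ Automat.\ Control}, 69, 2024.

\bibitem{Min} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math.\ J.}, 29, 1962.

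\bibitem{Mun} R.~Munos. Performance bounds in $L_p$-norm for approximate value iteration. \emph{SIAM J.\ Control Optim.}, 46, 2007.

\bibitem{MS} R.~Munos and Cs.~Szepesv\'ari. Finite-time bounds for fitted value iteration. \emph{J.\ Mach.\ Learn.\ Res.}, 9, 2008.

\bibitem{SW} R.~E. Schapire and M.~K. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. \emph{Machine Learning}, 22, 1996.

\bibitem{TVR} J.~N. Tsitsiklis and B.~Van~Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans.\ Automat.\ Control}, 42, 1997.

\bibitem{UKLS} M.~Uehara, N.~Kallus, J.~D. Lee, and W.~Sun. Offline minimax soft-Q-learning under realizability and partial coverage. In \emph{Proc.\ NeurIPS}, 2023.

\bibitem{vdLK} L.~van~der Laan and N.~Kallus. Bellman calibration for $V$-learning in offline reinforcement learning. arXiv:2512.23694, 2025.

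\bibitem{VTS} V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. In \emph{Proc.\ AISTATS}, 2005.

\bibitem{Wang} S.~Wang. Q-learning with stable infinite-dimensional linear function approximation. arXiv:2608.22636, 2026.

\bibitem{Wat} C.~J. C.~H. Watkins. \emph{Learning from Delayed Rewards}. PhD thesis, University of Cambridge, 1989.

\bibitem{WO} M.~J. Weinberger and E.~Ordentlich. On delayed prediction of individual sequences. \emph{IEEE Trans.\ Inform.\ Theory}, 48, 2002.

\bibitem{TP} G.~Weisz, P.~Amortila, B.~Janzer, Y.~Abbasi-Yadkori, N.~Jiang, and Cs.~Szepesv\'ari. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. In \emph{Proc.\ COLT}, 2021.

\bibitem{WAS} G.~Weisz, P.~Amortila, and Cs.~Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In \emph{Proc.\ ALT}, 2021.

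\bibitem{XJ} T.~Xie and N.~Jiang. Batch value-function approximation with only realizability. In \emph{Proc.\ ICML}, 2021.

\bibitem{Zan} A.~Zanette. When is realizability sufficient for off-policy reinforcement learning? arXiv:2211.05311, 2022.

\end{thebibliography}

\end{document}
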